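\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage{fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\mathop{\rm sgn}}

\title{On Optimal Nested Simulation via a Critical Sequential Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact asymptotic cost of estimating $P(\E[X|Y]>0)$ by nested simulation. Suppose the standardized conditional mean has density at most $\rho$ near zero, and the standardized noise has a bounded moment of order greater than two. Then $(z_*^2+o(1))\rho^2\epsilon^{-2}\log^2(1/\epsilon)$ samples are necessary and sufficient for root mean squared error $\epsilon$, where $z_*=1.3069\ldots$. In particular, the Monte Carlo rate $\epsilon^{-2}$ is unattainable. The optimal method stops a random walk at the boundary $\pm z_*\sqrt t$ and averages the stopped sums.
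\end{abstract}

\section{Introduction}

Let $Y$ be a random scenario and let $\mu(Y)=\E[X|Y]$. We can draw scenarios, and we can draw samples of $X$ within a scenario, but we cannot evaluate $\mu$. The goal is to estimate
$$p=P(\mu(Y)>0).$$
This is the basic problem of \emph{nested simulation}. In risk management, $p$ is the probability of a large loss on a portfolio that must itself be priced by Monte Carlo. In geometric terms, $p$ is the measure of a level set of a function that is seen only through noise. If $\mu$ could be evaluated, $\mathcal O(\epsilon^{-2})$ samples would give root mean squared error $\epsilon$. How much does the noise add?

The known upper bounds have improved in three stages. Using the same number of samples in every scenario costs $\mathcal O(\epsilon^{-3})$ under smoothness assumptions \citep{GJ10}. Sequential allocation lowers the exponent to about $5/2$ \citep{BDM11}. \citet{GH19} combined adaptive allocation with the multilevel method of \citet{Giles08} and obtained $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$, under a bounded density and a moment of order $q>2$. Their approach was extended to other models by \citet{HST22} and to stochastic approximation of the value-at-risk by \citet{CFLS24}. As far as we know, it has remained open whether the logarithms can be removed, and no lower bound beyond the elementary $\Omega(\epsilon^{-2})$ has been proved for estimating $p$.

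We settle this question, including the leading constant. Suppose that the ratio of $\mu(Y)$ to the conditional standard deviation of $X$ has density at most $\rho$ near zero. We prove that the minimax error after $T$ samples is
\begin{equation}\label{main}
(1+o(1))\,\frac{z_*\rho\log T}{2\sqrt T},
\qquad\text{where}\quad z_*\int_0^{z_*}e^{y^2/2}dy=e^{z_*^2/2},\quad z_*=1.3069\ldots
\end{equation}
Equivalently, accuracy $\epsilon$ costs $(1.708\ldots+o(1))\rho^2\epsilon^{-2}\log^2(1/\epsilon)$ samples. The lower bound holds for every adaptive algorithm, even when the noise is known to be standard Gaussian. In the upper bound, the law and the variance of the noise are unknown and may depend on the scenario. For Gaussian noise we also show that $s$ bounded derivatives of the density divide \eqref{main} by exactly $s+1$, so no finite amount of smoothness restores the Monte Carlo rate. The order of the upper bound is due to \citet{GH19}. The lower bound, the constant, and the method that attains it are new.

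The method grows out of the adaptive query algorithm of \citet{LNR14}, which decides whether a point lies in the epigraph of a noisy function. That algorithm answers \emph{inside} or \emph{outside} once the average of $m$ observations leaves the interval $\pm z/\sqrt m$, and \emph{postpones} the answer otherwise. (The rule of \citet{BDM11} is in the same spirit.) The analysis integrates the cost of the test against a bounded density for the gap $\Delta$ to the boundary, and gives up on a thin band. There the level $z$ is large, the answer is reliable, and the cost is of order $\Delta^{-2}$.

We keep the test and the integration, and lower the level. At the critical value $z=z_*$ the expected duration $\E\tau$ is proportional to $1/|\Delta|$. Near the boundary the answer is then little better than a coin toss. However, by Wald's identity the \emph{sum} of the observations has mean $\Delta\,\E\tau$, which is proportional to the sign of $\Delta$. Its cost and its variance both integrate to a logarithm, and this gives \eqref{main}. For the lower bound, we perturb the density of $\Delta$ by a multiple of $1/\Delta$. The score of a scenario, divided by the square root of its cost, turns out to be largest exactly on the boundary of the critical test.

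Several related lines of work should be noted. Square-root boundaries and their critical levels go back to \citet{Breiman67} and \citet{Shepp67}, and these levels are the sharp constants in the martingale inequalities of \citet{Davis76}. Our sampling model is that of infinite-armed bandits. In that literature, \citet{WBHJT22} study other functionals, and \citet{GS23} find a squared logarithm in the error exponent for selecting one good arm. Finally, regression methods exploit structure in the map $Y\mapsto\mu(Y)$ \citep{BDM15}. We assume no such structure.

\section{Notation}

A \emph{query} either draws a new scenario and returns one sample of $X$ from it, or returns a fresh sample from a scenario drawn earlier. Scenarios are independent, and samples are independent given their scenario. Algorithms may be adaptive and randomized, and only queries are charged. The value of $Y$ is not revealed; Remark~\ref{reveal} shows that this makes no difference. For a class $\mathcal C$ of laws, $R_T(\mathcal C)$ is the infimum, over algorithms making at most $T$ queries, of $\sup_{\mathcal C}(\E(\hat p-p)^2)^{1/2}$.

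Let $\sigma^2(Y)={\rm Var}(X|Y)\in(0,\infty)$ and $\Delta=\mu(Y)/\sigma(Y)$. Fix $\rho>0$, $r\in(0,1]$, $q\in(2,4]$ and $\kappa\ge3$. The class $\mathcal P$ consists of the laws for which $\Delta$ has density at most $\rho$ on $[-r,r]$ and $\E[|X-\mu|^q\,|\,Y]\le\kappa\sigma^q$. The subclass $\mathcal G_0$ consists of the laws for which $X|Y\sim\mathcal N(\mu(Y),1)$ and $\mu(Y)$ has a density $g\le\rho$ on $\R$. For an integer $s\ge1$, the class $\mathcal G_s\subset\mathcal G_0$ also requires $|g^{(s)}|\le M$, for a fixed $M\ge s!\,\pi^s\rho^{s+1}$. The letters $C$ and $c$ denote positive constants that depend only on the class and on any subscripts. Logarithms are natural, and $G$ is a standard normal variable.

Both the upper and the lower bound use the function
\begin{equation}\label{dawson}
D(z)=e^{-z^2/2}\int_0^ze^{y^2/2}dy=\int_0^\infty e^{-\omega^2/2}\sin(\omega z)\,d\omega .
\end{equation}
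The two expressions agree because both solve $D'=1-zD$ with $D(0)=0$. Let $\psi_0(z)=e^{z^2/2}D'(z)$. Differentiation gives
\begin{equation}\label{ode}
\psi_0''=-e^{z^2/2},\qquad \psi_0''-z\psi_0'+\psi_0=0 .
\end{equation}
Thus $\psi_0$ is even and strictly concave, $\psi_0(0)=1$, and its only positive zero is the number $z_*$ in \eqref{main}. Since $D'$ has the sign of $\psi_0$,
\begin{equation}\label{maxD}
\max_z|D(z)|=D(z_*)=1/z_* .
\end{equation}
Finally, put
$$\psi=\max(\psi_0,0),\qquad A=\int_\R\psi,\qquad F(z)=\frac1A\int_{-\infty}^z\psi,\qquad \Gamma(x)=\E F(x+G).$$
The function $F$ equals $0$ below $-z_*$ and $1$ above $z_*$, and $\Gamma$ is a symmetric distribution function with Gaussian tails.

\section{Random Walk Inside a Parabola}

We first describe the critical test and analyze it for \emph{Gaussian} noise. Its inputs are numbers $\xi_1,\xi_2,\ldots$, read one at a time, and a cap $K\ge1$. Let $S(k)=\xi_1+\dots+\xi_k$, and join consecutive values by independent Brownian bridges generated by the algorithm. The path up to time $t$ depends on $\lceil t\rceil$ inputs. The test has three steps.
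\begin{enumerate}
\item \textbf{Start.} Read $\xi_1$. With probability $1-\psi(\xi_1)$, set $\tau=\tau_K=1$ and go to step 3.
\item \textbf{Postpone} as long as $|S(t)|<z_*\sqrt t$. Let $\tau$ be the first time $t\ge1$ at which this fails. Give up at time $K$, so that the test ends at $\tau_K=\min(\tau,K)$.
\item \textbf{Report} $W_K=(S(\tau_K)-S(1))/(2A)$.
\end{enumerate}
For any inputs, the test reads at most $2+(\tau_K-1)$ of them, and
\begin{equation}\label{Wbound}
|W_K|\le\frac{z_*}{2A}\left(\sqrt{\tau_K}+1\right)\one\{\tau>1\}.
\end{equation}
We write $P_x$ and $\E_x$ when the inputs are independent $\mathcal N(x,1)$, so that $S$ is a Brownian motion with drift $x$. The randomized start makes the law of $\tau$ explicit.

\begin{lemma}[Survival Probability]\label{survival}
For $x\in\R$ and $t\ge1$, we have $P_x(\tau>t)=t^{-1/2}\,\E\psi(x\sqrt t+G)$.
\end{lemma}
\begin{proof}
By time inversion, $\tilde S(v)=vS(1/v)$ is a standard Brownian motion started at $x$. The path $S$ stays inside the parabola on $[1,t]$ exactly when $|\tilde S(v)|<z_*\sqrt v$ on $[1/t,1]$. Call this event $E$. By \eqref{ode}, the function $f(v,y)=\sqrt v\,\psi_0(y/\sqrt v)$ satisfies $\partial_vf+\frac12\partial_y^2f=0$. It vanishes when $|y|=z_*\sqrt v$. If $|S(t)|<z_*\sqrt t$, optional stopping therefore gives
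$$P_x(\tau>t\,|\,S(t))=\E_x\big[\psi_0(\tilde S(1))\one_E\,\big|\,\tilde S(1/t)\big]=f\big(1/t,\tilde S(1/t)\big)=t^{-1/2}\psi_0\big(S(t)/\sqrt t\big).$$
Otherwise the conditional probability is zero. Now take expectations.
\end{proof}

The second lemma shows that, on average, the test does the work of a full run of length $K$.

\begin{lemma}[Mean of the Report]\label{mean}
For every $x$,
$$\E_x[F(\xi_1)+W_K]=\Gamma(x\sqrt K)\qquad\text{and}\qquad \E_x[F(\xi_1)+W_K\,|\,S(K)]=F\big(S(K)/\sqrt K\big).$$
\end{lemma}
\begin{proof}
We have $\E\psi(y+G)=A\Gamma'(y)$. By Wald's identity and Lemma~\ref{survival},
$$\E_xW_K=\frac{x}{2A}\int_1^KP_x(\tau>t)\,dt=\int_1^K\frac{x}{2\sqrt t}\,\Gamma'(x\sqrt t)\,dt=\Gamma(x\sqrt K)-\Gamma(x).$$
Since $\E_xF(\xi_1)=\Gamma(x)$, the first identity follows. The statistic $S(K)$ is sufficient, so the conditional expectation does not depend on $x$. The two sides of the second identity are thus fixed bounded functions of $S(K)$ with the same mean for every $x$. They agree by completeness of the Gaussian location family.
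\end{proof}

\begin{remark}
Without a cap, the same computation gives $\E_x\tau\le1+A/|x|$ and $\E_x[F(\xi_1)+W_\infty]=\one\{x>0\}$ for all $x\ne0$. The sign of a normal mean can therefore be estimated without bias at cost $\mathcal O(1+1/|x|)$, although deciding it reliably costs order $x^{-2}$.
\end{remark}

The third lemma integrates over the gap.

\begin{lemma}[Integrated Cost and Variance]\label{integrated}
For $t\ge1$ we have $\int P_x(\tau>t)\,dx=A/t$. Moreover,
$$\int\E_x[\tau_K-1]\,dx=A\log K,\qquad \int\E_xW_K^2\,dx\le\frac{z_*^2}{4A}(\log K+6),\qquad \int x^2\,\E_xW_K^2\,dx\le C .$$
\end{lemma}
\begin{proof}
Substituting $y=x\sqrt t$ in Lemma~\ref{survival} gives the first claim, and also $\int x^2P_x(\tau>t)\,dx\le C/t^2$. Next, $\E_x[\tau_K-1]=\int_1^KP_x(\tau>t)\,dt$, and by \eqref{Wbound},
$$\E_xW_K^2\le\frac{z_*^2}{4A^2}\left(4P_x(\tau>1)+\int_1^K(1+t^{-1/2})P_x(\tau>t)\,dt\right).$$
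Integrating these against $dx$ and $x^2dx$ gives the remaining claims.
\end{proof}

The last lemma turns a bound on expected cost into a hard budget.

\begin{lemma}[Hard Budget]\label{budget}
Fix $\eta>0$. Suppose an estimator of $p$ is computed from independent runs, each making at most $3T/(\log T)^{3/2}$ queries, with total expected cost $T'\le2T$. If we abort after $T'+\eta T$ queries and then output $1/2$, the mean squared error increases by at most $o(1/T)$.
\end{lemma}
\begin{proof}
The total cost has variance at most $6T^2/(\log T)^{3/2}$. By Bernstein's inequality we abort with probability at most $\exp(-c_\eta(\log T)^{3/2})$. On that event the squared error is at most one.
\end{proof}

\begin{theorem}[Upper Bound in the Gaussian Case]\label{gauss.thm}
For every integer $s\ge0$,
$$R_T(\mathcal G_s)\le(1+o(1))\frac{z_*\rho\log T}{2(s+1)\sqrt T}.$$
\end{theorem}
\begin{proof}
Let $K=(T/(\log T)^{3/2})^{1/(s+1)}$ and $K_i=4^{-i}K$ for $0\le i\le s$. Solve the Vandermonde system $\sum_i\alpha_i=1$ and $\sum_i\alpha_i2^{ik}=0$ for $1\le k\le s$. In each scenario, run the test once with cap $K$ and record
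$$V=F(\xi_1)+\sum_{i=0}^s\alpha_iW_{K_i}.$$
For $s=0$ this is just $F(\xi_1)+W_K$.

By Lemma~\ref{mean}, $\E V=\sum_i\alpha_i\E\Gamma(\mu\sqrt{K_i})$. Taylor expansion of $g$ at zero gives
$$\E\Gamma(\mu\sqrt{K_i})-p=\frac1{\sqrt{K_i}}\int\big(\Gamma(y)-\one\{y>0\}\big)\,g\Big(\frac y{\sqrt{K_i}}\Big)dy=\sum_{k=1}^s\gamma_kK_i^{-k/2}+\mathcal O(K^{-(s+1)/2}),$$
where the $\gamma_k$ do not depend on $i$. The weights $\alpha_i$ cancel the sum, so the squared bias is $\mathcal O((\log T)^{3/2}/T)$.

The difference $W_{K_i}-W_K$ is at most $z_*\sqrt K/A$ in absolute value. It vanishes unless $\tau>K_i$, which has probability at most $\rho A/K_i$. Hence $\E(V-W_K)^2\le C$. By Lemma~\ref{integrated} and $g\le\rho$,
$$\E V^2\le(1+o(1))\frac{z_*^2\rho\log K}{4A},$$
and a scenario costs at most $2+\rho A\log K$ queries in expectation. Average $V$ over $\lfloor(1-\eta)T/(2+\rho A\log K)\rfloor$ scenarios. The variance of the average is at most
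$$(1+o(1))\frac{(z_*\rho\log K)^2}{4(1-\eta)T}.$$
Apply Lemma~\ref{budget}, use $\log K\le(\log T)/(s+1)$, and let $\eta\to0$.
\end{proof}

\section{Adaptive Screening Algorithm}

For general noise we will apply the critical test to sums of $m$ samples, which are nearly Gaussian. This is worth doing only in scenarios where $|\Delta|$ is of order $m^{-1/2}$. We find those scenarios with a doubling test. Rejections are randomized and compensated by a weight, a standard way to avoid bias (see \citet{RG15}).

For $m$ samples from one scenario, let
$$Z_m=\frac{X_1+\dots+X_m}{\sqrt{X_1^2+\dots+X_m^2}},\qquad x_m=\sqrt m\,\min(|\Delta|,1).$$
Here and below, a ratio with zero denominator is set to zero. The density bound gives $P(x_m\le u)\le\max(2\rho,1/r)\,u/\sqrt m$ for all $u>0$. Summing over dyadic ranges, we get for $\gamma>1$ and $R>0$
\begin{equation}\label{band}
\E\big[x_m^{-\gamma}\one\{x_m>R\}\big]\le C_\gamma R^{1-\gamma}/\sqrt m .
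\end{equation}

\begin{lemma}[Self-Normalized Sums]\label{selfnorm}
For every law in $\mathcal P$, every $m\ge1$ and every $z\ge1$:
\begin{itemize}
\item[(a)] $P(\sgn(\Delta)Z_m\le z\,|\,Y)\le C(z/x_m)^q$;
\item[(b)] $P(\sgn(\Delta)Z_m\le z)\le Cz/\sqrt m$;
\item[(c)] $\E[Z_m^2\,|\,Y]\le C(1+x_m^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on $Y$. By symmetry and scale invariance, assume $\Delta>0$ and $\E X^2=1$. Then $\E|X|^q\le C$, and the mean $\nu=\Delta/\sqrt{1+\Delta^2}$ satisfies $x_m/\sqrt2\le\nu\sqrt m\le x_m$. Write $\Sigma=\sum X_i$ and $Q=\sum X_i^2$.

If $Z_m\le z$, then either $\Sigma\le m\nu/2$ or $\sqrt Q\ge m\nu/(2z)$. The Marcinkiewicz--Zygmund inequality gives $\E|\Sigma-m\nu|^q\le Cm^{q/2}$, and Jensen's inequality gives $\E Q^{q/2}\le Cm^{q/2}$. Markov's inequality now yields (a). For (b), average over $Y$, using the bound on $P(x_m\le z)$ and \eqref{band} with $\gamma=q$ and $R=z$.

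For (c), H\"older's inequality gives $P(X^2\ge1/2)\ge c_0$ for a constant $c_0>0$. By a Chernoff bound, $Q\ge c_0m/4$ except with probability $e^{-c_0m/8}$. Since $Z_m^2\le m$ always,
$$\E Z_m^2\le\frac{4\,\E\Sigma^2}{c_0m}+me^{-c_0m/8}\le C(1+m\nu^2).$$
\end{proof}

Let $a=q/2\in(1,2]$. Screening a scenario at scale $m$, with tolerance $b\ge1$, works as follows.
\begin{enumerate}
\item Draw $U$ uniformly from $[0,1]$ and set $w=1$.
\item For each power of two $t\le m$, in increasing order, compute $Z_t$ from $t$ fresh samples. Replace $w$ by $\max\{w,(|Z_t|/b_t)^a\}$, where $b_t=b(m/t)^{1/4}$. If $wU>1$, \textbf{discard} the scenario and set $I=0$.
\item If the scenario is never discarded, \textbf{keep} it with weight $w$ and set $I=1$.
\end{enumerate}

\begin{lemma}[Screening]\label{screen}
Screening makes at most $2m$ queries, and at most $Cb\sqrt m$ in expectation. Moreover,
$$P(I=1)\le\frac{Cb}{\sqrt m},\qquad \E[Iw\,|\,Y]=1,\qquad \E[Iw^2\,|\,Y]\le1+Cb^{-a}(1+x_m^a).$$
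\end{lemma}
\begin{proof}
Generate all the samples in advance, and let $w$ be the weight after the last stage. Then $I=\one\{U\le1/w\}$, so $\E[Iw|Y]=1$ and
$$\E[Iw^2|Y]=\E[w|Y]\le1+\sum_tb_t^{-a}\,\E[|Z_t|^a\,|\,Y].$$
The last claim follows from Lemma~\ref{selfnorm}(c), because $a\le2$, $x_t\le x_m$ and $\sum_t(t/m)^{a/4}\le C$.

A scenario survives stage $t$ with probability at most $\E\min\{1,(b_t/|Z_t|)^a\}$. By Lemma~\ref{selfnorm}(b) and a dyadic sum, which converges since $a>1$, this is at most $Cb_t/\sqrt t$. The last stage has $t>m/2$, which bounds $P(I=1)$. The expected cost is at most $1+\sum_t2t\cdot Cb_t/\sqrt t\le Cb\sqrt m$.
\end{proof}

\section{Nested Simulation with Unknown Noise}

Lemma~\ref{mean} fails for non-Gaussian inputs, and the central limit theorem is far too coarse to bound the resulting bias by $T^{-1/2}$. We therefore estimate this bias in a second experiment, designed to have very small variance.

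Fix integers $K\ge3$ and $d\ge2$, and put $b=\sqrt{\log K}$. At level $j\ge d$, let $m=K^j$. To \emph{test} an ordered list of $K$ groups of $m$ samples each, we run the critical test with cap $K$ on the inputs
$$\xi_k=\frac{\text{sum of group }k}{(\text{sum of squares of group }1)^{1/2}},\qquad k=1,\ldots,K.$$
Note that $\xi_1$ is the statistic $Z_m$ of the first group. There are two kinds of runs. Each draws a new scenario, screens it at scale $m$, and returns zero if it is discarded. Otherwise it continues with fresh samples.
\begin{itemize}
\item A \textbf{main run} tests $K$ groups, drawing a group only when the test asks for it. It returns $wW_K$.
\item A \textbf{correction run} draws $Km$ samples and labels them by the strings in $\{1,\ldots,K\}^{j+1}$. For each $i\le d$, it groups the samples by their $i$th digit and tests these groups, with independent internal randomness. Call the inputs $\xi^{(i)}$ and the report $W_K^{(i)}$. The run returns $wB$, where
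$$B=F(Z_{Km})-\frac1d\sum_{i=1}^d\left(F(\xi_1^{(i)})+W_K^{(i)}\right)$$
and $Z_{Km}$ is computed from all $Km$ samples.
\end{itemize}
Given $Y$, each grouping has the same law as the groups of a main run. Hence, for any noise,
\begin{equation}\label{telescope}
\E[IwW_K]+\E[IwB]=\E F(Z_{Km})-\E F(Z_m).
\end{equation}

\begin{lemma}[Efficiency of One Level]\label{level}
For every $\eta>0$ there are $K$, $d$, $j_0$ and positive constants $v_1,c_1,v_2,c_2$ with
$$v_1c_1\le(1+\eta)\Big(\frac{z_*\rho\log K}2\Big)^2,\qquad v_2c_2\le\eta^2\Big(\frac{z_*\rho\log K}2\Big)^2,$$
such that the following holds for all $j\ge j_0$ and all laws in $\mathcal P$. A main run has second moment at most $v_1/\sqrt m$ and expected cost at most $c_1\sqrt m$. A correction run has second moment at most $v_2/\sqrt m$ and expected cost at most $c_2\sqrt m$.
\end{lemma}
\begin{proof}
Fix $K$ and $d$ for now. For the analysis, generate $W_K$, $\tau_K$ and $B$ even in discarded scenarios. Given $Y$, they are independent of $(I,w)$, and they are bounded by $C_K$.

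We start with scenarios far from the boundary. Both $W_K$ and $\tau_K-1$ vanish unless $|\xi_1|<z_*$. Also, $B$ vanishes if each of $Z_{Km},\xi_1^{(1)},\ldots,\xi_1^{(d)}$ exceeds $z_*$ after multiplication by $\sgn(\Delta)$. By Lemma~\ref{selfnorm}(a),
\begin{equation}\label{far}
\E[W_K^2+(\tau_K-1)+B^2\,|\,Y]\le C_{K,d}\,x_m^{-q}.
\end{equation}

Next, take any sequence of scenarios obeying the moment bound, with $m\to\infty$ and $\sqrt m\Delta\to x$. Split the $Km$ samples into $K^d$ cells according to their first $d$ digits. By Lyapunov's theorem, the cell sums divided by $\sigma\sqrt m$ converge to independent $\mathcal N(xK^{1-d},K^{1-d})$ variables. Since $q>2$, the sum of squares of any group divided by $\sigma^2m$ tends to one in probability. So the vectors $\xi^{(i)}$ converge jointly to Gaussian vectors, each with independent $\mathcal N(x,1)$ coordinates. These vectors have a common sum $S(K)$, and $Z_{Km}$ converges jointly with them to $S(K)/\sqrt K$. Coordinates of different vectors have covariance $1/K$. The residuals $\xi_k^{(i)}-S(K)/K$ are therefore uncorrelated for different $i$, and the limiting vectors are independent given $S(K)$.

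The output of the test is almost surely a continuous function of the path and of the uniform variable that implements step 1, because Brownian motion crosses the parabola immediately after touching it. By the continuous mapping theorem and the second identity of Lemma~\ref{mean},
$$\E[W_K^2|Y]\to\E_xW_K^2,\qquad \E[\tau_K-1|Y]\to\E_x[\tau_K-1],\qquad \E[B^2|Y]\to\frac{\beta(x)}d,$$
where $\beta(x)=\E_x\big(F(S(K)/\sqrt K)-F(\xi_1)-W_K\big)^2$. This function does not depend on $d$ and has Gaussian tails. The sequence was arbitrary and the limits are continuous in $x$. Hence the convergence is uniform over scenarios with $x_m\le R$, for each fixed $R$.

We now average over $Y$, using Lemma~\ref{screen} for the weight. On $\{x_m\le R\}$ the variable $\sqrt m\Delta$ has density at most $\rho/\sqrt m$ once $m$ is large. By \eqref{far} and \eqref{band} with $\gamma=q-a=a$, the event $\{x_m>R\}$ contributes at most $C_{K,d}R^{1-a}/\sqrt m$ for $R\ge1$. Let $j\to\infty$ and then $R\to\infty$. With Lemma~\ref{integrated} and $|x|^a\le1+x^2$, we obtain, uniformly over $\mathcal P$,
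\begin{align*}
\limsup_j\sqrt m\,\E[Iw^2W_K^2]&\le\rho\int\big(1+Cb^{-a}(2+x^2)\big)\E_xW_K^2\,dx\le(1+Cb^{-a})\frac{z_*^2\rho\log K}{4A}+C,\\
\limsup_j\sqrt m\,\E[\tau_K-1]&\le\rho A\log K,\\
\limsup_j\sqrt m\,\E[Iw^2B^2]&\le C_K/d .
\end{align*}
The expected cost of a main run is at most $Cb\sqrt m+2mP(I=1)+m\E[\tau_K-1]$. For large $j$ this is at most $(\rho A\log K+Cb)\sqrt m$. The expected cost of a correction run is at most $Cb\sqrt m+KmP(I=1)\le C_K\sqrt m$.

Since $b=\sqrt{\log K}$, a large $K$ gives the bound on $v_1c_1$. A large $d$ then gives the bound on $v_2c_2$, and $j_0$ is chosen last.
\end{proof}

\begin{theorem}[Upper Bound in the General Case]\label{general.thm}
$$R_T(\mathcal P)\le(1+o(1))\frac{z_*\rho\log T}{2\sqrt T}.$$
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1/3)$ and apply Lemma~\ref{level}. Let $J$ be the largest integer with $K^J\le T/(\log T)^{3/2}$. The estimator is the sum of the following independent averages:
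\begin{itemize}
\item the average of $F(Z_{K^{j_0}})$ over $\lceil\eta T/K^{j_0}\rceil$ scenarios;
\item for each $j_0\le j<J$, the average of $\lceil T/(Jc_1K^{j/2})\rceil$ main runs;
\item for each $j_0\le j<J$, the average of $\lceil\eta T/(Jc_2K^{j/2})\rceil$ correction runs.
\end{itemize}
By \eqref{telescope}, its mean is $\E F(Z_{K^J})$. Since $|F(Z_m)-\one\{\Delta>0\}|\le\one\{\sgn(\Delta)Z_m\le z_*\}$, Lemma~\ref{selfnorm}(b) bounds the squared bias by $C/K^J=o(\log^2T/T)$. Because $J\log K\le\log T$, the variance is at most
$$\frac{K^{j_0}}{\eta T}+\frac{J^2}T\Big(v_1c_1+\frac{v_2c_2}\eta\Big)\le(1+2\eta+o(1))\frac{(z_*\rho\log T)^2}{4T}.$$
The expected cost is at most $(1+2\eta)T+\mathcal O(\sqrt T)$, and no run makes more than $3K^J$ queries. By Lemma~\ref{budget}, a hard budget of $(1+4\eta)T$ suffices. Rescale $T$ and let $\eta\to0$.
\end{proof}

\section{Lower Bound}

We use a one-parameter family of densities that spreads its effect on $p$ evenly over many scales. Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and let $k_v(y)=v^{-1/2}D(y/\sqrt v)$. By \eqref{dawson}, $k_v*\varphi_{v'}=k_{v+v'}$ and $\partial_vk_v=\frac12k_v''$. Fix $s\ge0$ and $\rho'\in(0,\rho)$, and put
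$$\theta_0=\frac{\log T}{\sqrt T},\qquad h=(\theta_0\log T)^{1/(s+1)},\qquad H=\frac1{\log T},\qquad L=\log\frac Hh=(1-o(1))\frac{\log T}{2(s+1)} .$$
For $|\theta|\le\theta_0$, define
$$g_\theta=g_0+\theta u,\qquad g_0(y)=\frac{\rho'}{1+(\pi\rho'y)^2},\qquad u=k_{h^2}-k_{H^2}.$$
The perturbation $u$ is odd, and $u(y)\approx1/y$ for $h\ll|y|\ll H$. The noise is standard Gaussian throughout this section.

\begin{lemma}[The Perturbed Family]\label{family}
For large $T$, each $g_\theta$ is a density whose law lies in $\mathcal G_s$, and $p(\theta)=\frac12+\theta L$. Uniformly over $|\theta|\le\theta_0$, $t\ge1$ and $y\in\R$,
\begin{equation}\label{score}
\frac{|u*\varphi_{1/t}(y)|}{g_\theta*\varphi_{1/t}(y)}\le\Lambda\sqrt t,\qquad\text{where }\ \Lambda=\frac{1+o(1)}{z_*\rho'} .
\end{equation}
\end{lemma}
\begin{proof}
For $v\ge0$, let $u_v=k_{v+h^2}-k_{v+H^2}$, so that $u_0=u$ and $u_v=u*\varphi_v$. Both terms have the sign of $y$, so \eqref{maxD} gives the first bound below. The expansion $D(z)=z^{-1}+z^{-3}+\mathcal O(|z|^{-5})$ and the identity $D''=(z^2-1)D-z$ give $|k_v''(y)|\le C(v+y^2)^{-3/2}$. Integrating $\partial_vk_v$ gives the second bound:
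\begin{equation}\label{ubounds}
|u_v(y)|\le\frac1{z_*\sqrt{v+h^2}},\qquad |u_v(y)|\le\frac{CH^2}{(v+y^2)^{3/2}} .
\end{equation}

Taking $v=0$ shows that $|u|\le Cg_0/h$. Since $\theta_0/h\le1/\log T$, we have $g_\theta=(1+o(1))g_0$ uniformly. Thus $0<g_\theta\le\rho$, and $\int g_\theta=1$ because $u$ is odd. For $s\ge1$, we have $|g_0^{(s)}|\le s!\,\pi^s(\rho')^{s+1}<M$, while \eqref{dawson} gives $|\theta u^{(s)}|\le C\theta_0h^{-s-1}\to0$. So the law lies in $\mathcal G_s$. The formula for $p(\theta)$ follows from
$$\int_0^\infty u=\lim_{R\to\infty}\int_{R/H}^{R/h}D(z)\,dz=L .$$

For \eqref{score}, let $v=1/t\le1$. If $v+y^2\le H$, the denominator is $(1+o(1))\rho'$, and the first bound in \eqref{ubounds} applies. If $v+y^2>H$, the denominator is at least $c/(1+y^2)$. The second bound then shows that the ratio is at most $C\sqrt H=o(1)$.
\end{proof}

Inequality \eqref{score} bounds the squared score of a scenario by a multiple of its cost, whatever the observations are. No allocation rule can circumvent such a bound.

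\begin{theorem}[Lower Bound for All Algorithms]\label{lower.thm}
Let $s\ge0$ be an integer. Every algorithm whose expected number of queries is at most $T$ under each law in $\mathcal G_s$ satisfies
$$\sup_{\mathcal G_s}\big(\E(\hat p-p)^2\big)^{1/2}\ge(1-o(1))\frac{z_*\rho\log T}{2(s+1)\sqrt T}.$$
\end{theorem}
\begin{proof}
Suppose scenario $i$ has been sampled $t_i$ times, with sample mean $\bar y_i$. Up to a factor that does not depend on $\theta$, the likelihood of the transcript is $\mathcal L(\theta)=\prod_i(g_\theta*\varphi_{1/t_i})(\bar y_i)$. The score is $\mathcal L'/\mathcal L=\sum_i\ell_i$, where
$$\ell_i=\frac{u*\varphi_{1/t_i}(\bar y_i)}{g_\theta*\varphi_{1/t_i}(\bar y_i)},$$
and $\ell_i=0$ for a scenario not yet drawn.

A query changes only one $\ell_i$. The change is the $\theta$-derivative of the log conditional density of the new sample, so it has conditional mean zero. Therefore $\sum_{i\ne i'}\ell_i\ell_{i'}$ is a martingale, bounded at each fixed time. Stop it when the algorithm halts or after $n$ queries, whichever comes first. By \eqref{score},
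$$\E_\theta\Big(\sum_i\ell_i\Big)^2=\E_\theta\sum_i\ell_i^2\le\Lambda^2\,\E_\theta\sum_it_i\le\Lambda^2T .$$
By Fatou's lemma as $n\to\infty$, the same bound holds for the final transcript.

We finish with the van Trees argument (see \citet{GL95}). Draw $\theta$ from the density $\lambda(\theta)=\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$, for which $\E(\lambda'/\lambda)^2=\pi^2/\theta_0^2$. We may assume $\hat p\in[0,1]$. For each transcript, integration by parts gives
$$\int(\hat p-p(\theta))\,(\lambda\mathcal L)'\,d\theta=L\int\lambda\mathcal L\,d\theta .$$
Integrate over transcripts and apply the Cauchy--Schwarz inequality:
$$L=\E\Big[(\hat p-p(\theta))\Big(\frac{\lambda'}\lambda+\sum_i\ell_i\Big)\Big]\le\big(\E(\hat p-p(\theta))^2\big)^{1/2}\Big(\frac\pi{\theta_0}+\Lambda\sqrt T\Big).$$
Since $\pi/\theta_0=o(\sqrt T)$, the worst-case error is at least $(1-o(1))z_*\rho'L/\sqrt T$. Now let $\rho'\uparrow\rho$.
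\end{proof}

Since $\mathcal G_0\subset\mathcal P$, Theorems~\ref{gauss.thm}--\ref{lower.thm} together give
$$R_T(\mathcal P)=(1+o(1))\frac{z_*\rho\log T}{2\sqrt T},\qquad R_T(\mathcal G_s)=(1+o(1))\frac{z_*\rho\log T}{2(s+1)\sqrt T}.$$

\begin{remark}\label{reveal}
With a budget of $T$ queries, the lower bound still holds if the algorithm sees each scenario it draws. Let $Y$ be uniform on $[0,1)$, let $Q_\theta$ be the quantile function of $g_\theta$, and let $U_0,\ldots,U_{N-1}$ be independent uniform shifts. Put $\mu(Y)=Q_\theta\big((NY+U_{\lfloor NY\rfloor})\bmod1\big)$. For every choice of shifts, $\mu(Y)$ has density $g_\theta$. Except with probability $T^2/N$, the scenarios have distinct values of $\lfloor NY\rfloor$. Given such scenarios, the means are independent with density $g_\theta$, and we may let $N\to\infty$.
\end{remark}

\begin{remark}
The logarithm is also unavoidable for quantiles such as the value-at-risk. Let $y_\theta$ be the median of $g_\theta$. Then $|y_\theta|\le C\theta_0L\le Ch$, so \eqref{ubounds} gives
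$$\frac{dy_\theta}{d\theta}=\frac{\int_{y_\theta}^\infty u}{g_\theta(y_\theta)}=(1+o(1))\frac L{\rho'} .$$
Repeating the proof of Theorem~\ref{lower.thm} with $y_\theta$ in place of $p(\theta)$ shows that every estimator of the median has error at least $(1-o(1))z_*\log T/(2(s+1)\sqrt T)$ on this family. We do not prove a matching constant for quantiles.
\end{remark}

\end{document}
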